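# Structure Learning on Unpaired Clustered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed directed acyclic graphs (DAGs), whose edge weights vary randomly across clusters, are ordinarily learned from units on which every variable is recorded. We ask what can be learned when no two variables are ever recorded on the same unit. For a Gaussian DAG with fixed weights and unknown noise variances, the answer is nothing. When every edge carries a random effect, we show that the univariate marginals always determine the noise variances, the in-degrees, and a topological ordering. If the DAG has a single source, then at almost every parameter value they determine the whole graph and all its parameters, up to sign changes of the variables. A minimum distance estimator recovers these at the parametric rate. With several sources, exact identification is impossible, but cluster labels still reveal every edge that leaves a non-source node.

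## 1 Introduction

Causal structure is usually inferred from the way variables move together, which presupposes that they are measured together. That can fail when an assay destroys the cell it measures, or when each variable comes from a different study. The data are then one histogram per variable. For a linear Gaussian DAG on $p$ nodes, the histograms amount to $p$ variances, and every DAG can reproduce them.

Clustered populations are different. In the mixed DAG of Thompson, Wand, and Baladandayuthapani (2026), the observations in cluster $i$ satisfy
$$
\mathbf X^{(i)}=\mathbf X^{(i)}\mathbf W^{(i)}+\boldsymbol\varepsilon^{(i)},\qquad w^{(i)}_{jk}\sim\mathrm N(\beta_{jk},\gamma_{jk}), \tag{1}
$$
with independent weights and independent Gaussian noise. The matrix $\mathbf B=(\beta_{jk})$ holds the fixed effects and $\boldsymbol\Gamma=(\gamma_{jk})$ the random-effect variances. Each variable is Gaussian within a cluster. Across the population it is a scale mixture whose shape depends on all its ancestors. This suggests our question: *can a mixed DAG be recovered from its histograms?*

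We show that it can. Suppose every edge has a random effect and the DAG has one source. Then the $p$ marginals generically identify the graph, $\boldsymbol\Gamma$, the noise variances, and $\mathbf B$ up to sign changes of the variables. The graph may have any size, depth, and density. None of the three conditions (random edges, one source, generic parameters) can be dropped from this statement.

Section 2 reviews earlier work. Section 3 describes the sampling designs and an estimator. Section 4 states the results, and Section 5 lists what remains open. All proofs are in the appendices.

## 2 Related Work

The closest result is that of Thompson et al. (2026), who identify (1) from the joint distribution of one row when the noise variances equal one. Their proof locates a source by its marginal variance and then conditions on it. We have no conditional distributions, and our noise variances are unknown. Other identifiability results use non-Gaussian noise (Shimizu et al., 2006), equal variances (Peters and Bühlmann, 2014), or heteroscedasticity (Xia et al., 2026). These also use the joint distribution, and Ni (2026) surveys them.

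Several papers treat unpaired data. Schur et al. (2026) estimate effects on a designated outcome, using environments as instruments. Sturma et al. (2023) learn a shared latent graph from unpaired multivariate domains. Liu and Chen (2026) learn discrete DAGs from marginal tables, using the fact that the tables in a batch summarize the same rows. Our main result needs no shared rows, environment labels, or multivariate measurements.

Marginals are known to carry some information about order. Reisach et al. (2021) observe that variances often increase along simulated DAGs, although this depends on the units of measurement. Vladimirova et al. (2019) show that tails grow heavier with depth in neural networks with Gaussian weights. Our formula for depth is their phenomenon in a DAG. We know of no earlier result that recovers the edges of a mixed DAG from marginals.

## 3 Unpaired Mixed DAGs

### 3.1 Sampling Designs

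Write $\mathbf x=(x_1,\dots,x_p)$ for one row of (1), so that
$$
x_k=\sum_j w_{jk}x_j+\varepsilon_k,\qquad \varepsilon_k\sim\mathrm N(0,\sigma_k^2),\quad\sigma_k>0 .
$$
Let $\phi_k$ be the characteristic function of $x_k$. We consider two designs.

- **Unlabeled.** For each $k$, we see $m$ independent draws of $x_k$. Nothing links the draws of different variables.
- **Labeled.** Each cluster supplies $p$ units, and only variable $k$ is recorded on unit $k$. We know which units share a cluster.

### 3.2 Unavoidable Ambiguities

Replacing $x_j$ by $-x_j$ changes the data distribution in neither design. Hence $\mathbf B$ cannot be distinguished from $\mathbf{SBS}$, where $\mathbf S$ is diagonal with entries $\pm1$. Sources, meaning nodes without parents, create a second ambiguity. The terminology in the next statement is made precise in Section 4.

**Proposition 1.** *Suppose the DAG has at least two sources and at least one edge. At almost every parameter value, some model with a different $\boldsymbol\Gamma$ gives the same data distribution under both designs.*

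**Proof.** See Appendix A. ∎

### 3.3 Objective Function

Write $\vartheta=(\mathbf B,\boldsymbol\Gamma,\boldsymbol\sigma^2)$, and let $\hat\phi_k$ be the empirical characteristic function of the $k$th sample. For the unlabeled design, define
$$
\hat\vartheta\in\arg\min_{\vartheta\in\mathcal F}\ \sum_{k=1}^p\int|\hat\phi_k(t)-\phi_k(t;\vartheta)|^2e^{-t^2}\,dt. \tag{2}
$$
The compact set $\mathcal F$ consists of the models satisfying Assumption 1 below for which $|\beta_{jk}|\le M$, and for which every $\sigma_k^2$ and every nonzero $\gamma_{jk}$ lies in $[1/M,M]$.

## 4 Statistical Properties

### 4.1 Setup

Let $\mathcal G(\cdot)$ denote the directed graph of nonzero entries of a matrix. For a DAG $G$, the free parameters are the noise variances and the pairs $(\beta_{jk},\gamma_{jk})\in\mathbb R\times(0,\infty)$ on its edges. "Almost every" refers to Lebesgue measure on this space. Let $d_k$ be the in-degree of node $k$. Let $\ell_k$ be its depth, the number of edges in a longest directed path ending at $k$.

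### 4.2 Assumptions

**Assumption 1.** $\mathcal G(\mathbf B)\subseteq\mathcal G(\boldsymbol\Gamma)$, and $G=\mathcal G(\boldsymbol\Gamma)$ is a DAG.

Thus every edge has a random effect, while its fixed effect may vanish. We impose this throughout, on competing models as well as the true one.

The restriction is needed. Take the graph $2\leftarrow1\to3$ with $\gamma_{13}\sigma_2^2<\gamma_{12}\sigma_3^2$, and put $c=(\gamma_{13}/\gamma_{12})^{1/2}$. The marginal of $x_3$ is reproduced by fixed edges from nodes 1 and 2 with weights $\beta_{13}-c\beta_{12}$ and $c$, and noise variance $\sigma_3^2-c^2\sigma_2^2$.

**Assumption 2.** The true DAG has exactly one source.

This assumption is used only where stated, and never for competing models. The graph that Thompson et al. (2026) fit to lung cancer data satisfies both assumptions.

### 4.3 Results

We begin with what a single histogram always reveals.

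**Theorem 2.** *At every parameter value, and for every node $k$, there is a constant $c_k>0$ such that*
$$
\lim_{r\to\infty}\frac{\log\mathrm E[x_k^{2r}]}{r\log r}=\ell_k+1,
\qquad
\lim_{t\to\infty}t^{d_k}e^{\sigma_k^2t^2/2}\phi_k(t)=c_k .
$$
*Hence the marginal of $x_k$ determines $\ell_k$, $d_k$, and $\sigma_k^2$.*

**Proof.** See Appendix B. ∎

Sorting by depth gives a topological ordering that does not depend on the units of measurement. Theorem 2 also says how many parents each node has. Our main result determines which nodes they are.

**Theorem 3.** *Suppose Assumption 2 holds. At almost every parameter value, any model $(\mathbf B',\boldsymbol\Gamma',\boldsymbol\sigma'^2)$ with the same $p$ univariate marginals satisfies*
$$
\boldsymbol\Gamma'=\boldsymbol\Gamma,\qquad\boldsymbol\sigma'=\boldsymbol\sigma,\qquad\mathbf B'=\mathbf{SBS}
$$
*for a diagonal sign matrix $\mathbf S$. In particular, it has the same DAG.*

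**Proof.** See Appendix C. ∎

The marginals therefore determine the joint distribution of a whole cluster, up to the signs of the variables. By Proposition 1, a DAG with at least one edge has this generic identifiability property if and only if it has one source. An exceptional set is unavoidable: if two children of the source have identical parameters, attaching a further node to either one gives the same marginals.

The proof adds one node at a time. We first switch off the upstream random effects. The new node then has many spurious explanations, but a first-order expansion in the upstream variances eliminates them. To reach random effects of any size, we show that a spurious explanation could be followed continuously back to this limit. The main work is to show that it cannot turn back or leave the parameter space on the way.

Cluster labels give a result for every DAG, with no exceptional set.

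**Theorem 4.** *At every parameter value, the labeled design determines $\gamma_{jk}$ and $|\beta_{jk}|$ for every non-source $j$ and every $k$. It also determines the number of source parents of each node.*

**Proof.** See Appendix D. ∎

Finally, identifiability in the unlabeled design yields consistent estimation.

**Theorem 5.** *Suppose Assumption 2 holds. For almost every true parameter $\vartheta_0$, and every $M$ with $\vartheta_0\in\mathcal F$, there are constants $c,C>0$ such that the estimator (2) satisfies*
$$
\Pr\{\mathcal G(\hat{\boldsymbol\Gamma})\ne G\}\le Ce^{-cm},
\qquad
\min_{\mathbf S}\|\hat\vartheta-(\mathbf S\mathbf B_0\mathbf S,\boldsymbol\Gamma_0,\boldsymbol\sigma_0^2)\|=O_p(m^{-1/2}).
$$

**Proof.** See Appendix E. ∎

## 5 Final Remarks

Heterogeneity across clusters records the graph in the shapes of the marginals, so joint measurement is not necessary for identification. Our guarantees have limits. They rely on Gaussian noise and Gaussian random effects. The constants in Theorem 5 depend on the true model and may be poor, and we give no efficient algorithm for (2). For DAGs with several sources, we have not determined whether the conclusion of Theorem 4 holds generically without labels.

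## Appendix A. Proof of Proposition 1

Let $a$ be a source with a child, and let $a'$ be another source. Multiply row $a$ of $\mathbf W$ by $\sigma_a/\sigma_{a'}$ and row $a'$ by $\sigma_{a'}/\sigma_a$, and then exchange the two rows. Since $\varepsilon_a/\sigma_a$ and $\varepsilon_{a'}/\sigma_{a'}$ are exchangeable, every $\operatorname{Var}(x_k\mid\mathbf W)$ is unchanged. In both designs, the data depend on $\mathbf W$ only through these variances. The new $\boldsymbol\Gamma$ equals the old one only if $\gamma_{ak}\sigma_a^2=\gamma_{a'k}\sigma_{a'}^2$ for all $k$, which defines a null set. ∎

## Appendix B. Proof of Theorem 2

**Part 1: Depth.** The weights entering $k$ are independent of its parents, and a Gaussian variable has $L^{2r}$ norm $O(\sqrt r)$. Minkowski's inequality and induction give $\|x_k\|_{2r}\le Cr^{(\ell_k+1)/2}$.

Conversely, given its parents, $x_k$ is Gaussian with variance at least $\gamma_{jk}x_j^2$ for each parent $j$. Hence
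$$
\mathrm E[x_k^{2r}]\ge(2r-1)!!\,\gamma_{jk}^r\,\mathrm E[x_j^{2r}].
$$
Iterating along a longest path proves the first limit.

**Part 2: In-degree and noise variance.** Let $P$ be any set of $d$ nodes. Given $\mathbf W$, the vector $\mathbf x_P$ is centered Gaussian. Its covariance has determinant at least $\prod_{j\in P}\sigma_j^2$, by successive conditioning in topological order. Its unconditional density $f_P$ is therefore bounded, continuous, positive, and even.

For independent weights $w_j\sim\mathrm N(\beta_j,\gamma_j)$ with $\gamma_j>0$,
$$
\Phi(t):=\mathrm E\,e^{it\mathbf w^\top\mathbf x_P}=\int f_P(\mathbf x)\prod_{j\in P}k_j(tx_j)\,d\mathbf x,
\qquad k_j(z)=e^{i\beta_jz-\gamma_jz^2/2}. \tag{3}
$$
Substituting $\mathbf z=t\mathbf x$ and using dominated convergence gives
$$
t^d\Phi(t)\to f_P(\mathbf 0)\prod_{j\in P}\sqrt{2\pi/\gamma_j}\,e^{-\beta_j^2/(2\gamma_j)}\in(0,\infty). \tag{4}
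$$
The same substitution shows that the derivatives of $\Phi$ in $(\boldsymbol\beta,\boldsymbol\gamma)$ are $O(t^{-d})$. Taking $P$ to be the parents of $k$, we have $\phi_k(t)=e^{-\sigma_k^2t^2/2}\Phi(t)$, which proves the second limit. ∎

## Appendix C. Proof of Theorem 3

### C.1 Reduction to One Node

Fix a DAG with one source, edge set $E$, and unit noise variances. Edge $e$ has weight $\mathrm N(b_e,g_e)$, and we write $\eta=(\mathbf b,\mathbf g)$.

For a set $P$ of $d\ge1$ nodes and $\theta=(\boldsymbol\beta,\boldsymbol\gamma)$, let $\Phi_P(t;\eta,\theta)$ be the function (3), and put $L_P(\eta,\theta)=(\eta,\Phi_P)$. The parameter region $\Omega_P=\{\mathbf g>0,\boldsymbol\gamma>0\}$ is open and convex, of dimension $D=2|E|+2d$.

For each $t$, the function $\Phi_P$ is the integral of a bounded real function against the Gaussian density of the weights. It is therefore real analytic on $\Omega_P$. It is also continuous on the closure of $\Omega_P$.

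Let $P'$ be a second set of $d$ nodes. Call $(\eta,\theta,\theta')$ *trivial* if $P'=P$ and $\theta'=(\pm\boldsymbol\beta,\boldsymbol\gamma)$.

**Proposition 6.** *For almost every $(\eta,\theta)\in\Omega_P$, every $(\eta,\theta')\in\Omega_{P'}$ with $L_{P'}(\eta,\theta')=L_P(\eta,\theta)$ gives a trivial triple.*

This implies Theorem 3. By Theorem 2, two models with the same marginals have the same depths, in-degrees, and noise variances. Order the nodes by depth and rescale the noise variances to one, which preserves null sets.

Suppose the models agree on nodes $1,\dots,k-1$ after sign changes. The two parent sets of $k$ are subsets of these nodes of equal size. By Proposition 6, outside a null set the models also agree at $k$, after possibly changing the sign of $x_k$. Induction completes the proof, since there are finitely many choices of $k$ and $P'$.

The proof of Proposition 6 uses four lemmas.

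### C.2 The Gaussian Slice

The moments $\mu_r=\mathrm E(\mathbf w^\top\mathbf x_P)^{2r}$ are polynomials in $(\eta,\theta)$, so they make sense at complex parameters. Let $\mathcal Z$ be the complex variety of triples $(\eta,\theta,\theta')$ at which all moments for $P$ and $P'$ agree. When $P=P'$, it contains the varieties $Z_+$ and $Z_-$ of trivial triples.

Given $\eta$, call $\theta$ *isolated* if no other nearby complex value has the same moments. We never assume that moments determine distributions.

Define the formal series $\mathcal C(s)=2\log\sum_{r\ge0}\mu_rs^r/(2r)!$. On the *slice* $\mathbf g=\mathbf 0$, the vector $\mathbf x_P$ is Gaussian with covariance $\boldsymbol\Sigma=\boldsymbol\Sigma_P(\mathbf b)$. With $\mathbf A=\operatorname{diag}(\boldsymbol\gamma)\boldsymbol\Sigma$, Gaussian integration gives
$$
\mathcal C(s)=-\log\det(\mathbf I-s\mathbf A)+s\boldsymbol\beta^\top\boldsymbol\Sigma(\mathbf I-s\mathbf A)^{-1}\boldsymbol\beta .
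$$
The derivative of a rational function has no residues, so the two terms can be separated. Thus the moments determine the characteristic polynomial of $\mathbf A$ and all the numbers $\boldsymbol\beta^\top\boldsymbol\Sigma\mathbf A^r\boldsymbol\beta$.

Suppose all principal minors of $\boldsymbol\Sigma$ are nonzero. Then exactly $d!$ values of $\boldsymbol\gamma$, counted with multiplicity, give any prescribed characteristic polynomial (Friedland, 1975). Indeed, its coefficients $\sum_{|I|=r}\det\boldsymbol\Sigma_{II}\prod_{j\in I}\gamma_j$ are homogeneous of degrees $1,\dots,d$. They have no common nonzero root, as one sees by taking $r$ to be the size of the support of $\boldsymbol\gamma$. Bézout's theorem then applies.

If $\mathbf A$ also has distinct eigenvalues $\lambda_a$, choose eigenvectors with $\mathbf v_a^\top\boldsymbol\Sigma\mathbf v_l=\delta_{al}$. Write $\boldsymbol\beta=\sum_ac_a\mathbf v_a$ and $\nu_a=c_a^2$. In the variable $u=1/s$,
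$$
\mathcal C=\sum_a\Big\{-\log\Big(1-\frac{\lambda_a}{u}\Big)+\frac{\nu_a}{u-\lambda_a}\Big\},
\qquad
\partial\mathcal C=\sum_a\Big\{\frac{\partial(\lambda_a+\nu_a)}{u-\lambda_a}+\frac{\nu_a\,\partial\lambda_a}{(u-\lambda_a)^2}\Big\}, \tag{5}
$$
where $\partial$ is any derivative within the slice. The moments determine each $\nu_a$, so $\theta$ is isolated. If all $\nu_a\neq0$ and $(\lambda_a,\nu_a)_a$ are local coordinates for $\theta$, then (5) shows that the moments have Jacobian of rank $2d$ in $\theta$.

By Hilbert's basis theorem, finitely many moments define $\mathcal Z$. Put $M_P(\eta,\theta)=(\eta,\mu_1,\dots,\mu_N)$. We take $N$ large enough to define $\mathcal Z$ for every pair of sets, and to give every $M_P$ generic rank $D$.

**Lemma 7.** *Let $\mathbf g=\mathbf 0$ and let all $b_e>0$. The non-isolated $\theta\in\mathbb C^{2d}$ lie in an algebraic set of dimension at most $2d-2$.*

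**Proof.** The matrix $\boldsymbol\Sigma$ is positive definite. Its entries are positive because there is one source. Hence $\mathbf K=\boldsymbol\Sigma^{-1}$ has $\mathbf K_{I^cI}\ne\mathbf 0$ for every proper nonempty $I\subset P$.

If $\boldsymbol\beta$ is a cyclic vector of $\mathbf A$, then $\boldsymbol\beta\mapsto(\boldsymbol\beta^\top\boldsymbol\Sigma\mathbf A^r\boldsymbol\beta)_{r<d}$ has invertible Jacobian, so $\theta$ is isolated. At a non-isolated point, therefore, both the discriminant of $\mathbf A$ and $\det[\boldsymbol\beta,\mathbf A\boldsymbol\beta,\dots,\mathbf A^{d-1}\boldsymbol\beta]$ vanish.

The discriminant is a nonzero polynomial in $\boldsymbol\gamma$ alone. If the two polynomials had a common factor, then $\mathbf A$ would have no cyclic vector on a hypersurface of $\boldsymbol\gamma$. It would then have an eigenspace of dimension at least two there. For the eigenvalue zero, this requires two entries of $\boldsymbol\gamma$ to vanish. For an eigenvalue $\lambda\neq0$, it requires $\boldsymbol\gamma/\lambda$ to lie in
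$$
\mathcal S=\{\mathbf z:\dim\ker(\mathbf K-\operatorname{diag}\mathbf z)\ge2\}.
$$
It remains to show that $\dim\mathcal S\le d-3$.

For $\mathbf z\in\mathcal S$, take a nonzero kernel vector $\mathbf y$ with minimal support $I$. By minimality, some other kernel vector is nonzero at a coordinate $l\notin I$.

The vector $\mathbf y_I$ lies in the proper subspace $\ker\mathbf K_{I^cI}$, and $z_i=(\mathbf K\mathbf y)_i/y_i$ for $i\in I$. By scale invariance, $\mathbf z_I$ lies in a set of dimension at most $|I|-2$.

Moreover, the $l$th coordinate vector is outside the range of the symmetric matrix $\mathbf K-\operatorname{diag}\mathbf z$, so changing $z_l$ raises its rank. Given $\mathbf z_I$, the remaining coordinates therefore lie in a proper algebraic subset. The total dimension is at most $(|I|-2)+(d-|I|-1)=d-3$. ∎

The next lemma shows that upstream random effects eliminate the spurious solutions on the slice.

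**Lemma 8.** *Let $Z\subseteq\mathcal Z$ be an irreducible variety of dimension at least $D$. Suppose it contains a point with $\mathbf g=\mathbf 0$ at which $\theta'$ is isolated. Then $P'=P$, and $Z$ is $Z_+$ or $Z_-$.*

**Proof.**

*Part 1: Moving to a convenient point.* Fix $\boldsymbol\gamma^0$ with distinct nonzero entries. Take a small connected complex neighborhood $\mathcal N$ of $(\mathbf b,\boldsymbol\gamma)=(\mathbf 0,\boldsymbol\gamma^0)$. On $\mathcal N$, the eigenvalues and eigenvectors are holomorphic and can be indexed by $a\in P$, with $\lambda_a=\gamma_a$ at $\mathbf b=\mathbf 0$.

For each bijection $\pi:P\to P'$, the inverse function theorem gives a holomorphic solution $\boldsymbol\gamma'=\boldsymbol\gamma^\pi(\mathbf b,\boldsymbol\gamma)$ of $\lambda'_{\pi a}=\lambda_a$. These $d!$ solutions are all the solutions.

A component of $Z\cap\{\mathbf g=\mathbf 0\}$ through the given point has dimension at least $D-|E|$, which is the dimension of the slice. The point is isolated in its fiber over $(\mathbf b,\theta)$. By the fiber dimension theorem, the projection of this component contains a dense Zariski open subset of the slice.

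We may thus choose a point of $Z$ on the slice with $(\mathbf b,\boldsymbol\gamma)\in\mathcal N$ and all $c_a\ne0$. At this point,
$$
\boldsymbol\gamma'=\boldsymbol\gamma^\pi,\qquad c'_{\pi a}=\varsigma_ac_a
$$
for some $\pi$ and signs $\varsigma_a$. By (5), the Jacobian in $\theta'$ has full rank. Hence $\mathcal Z$ is locally contained in the graph of a holomorphic map $\theta'=\Psi(\eta,\theta)$. Since $\dim Z\ge D$, the variety $Z$ fills this graph.

*Part 2: First-order expansion.* Write $\partial_e=\partial/\partial b_e$, taken at fixed $\theta$ or fixed $\theta'$ as appropriate. Gaussian moments satisfy the heat equation $\partial\mu_r/\partial g_e=\frac12\partial_e^2\mu_r$, and so
$$
\frac{\partial\mathcal C}{\partial g_e}=\tfrac12\partial_e^2\mathcal C+\tfrac14(\partial_e\mathcal C)^2 .
$$
On the slice, the right side is a rational function of $u$. By (5), its coefficients of $(u-\lambda_a)^{-4}$ and $(u-\lambda_a)^{-3}$ are
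$$
\tfrac14\nu_a^2(\partial_e\lambda_a)^2
\quad\text{and}\quad
\tfrac32\nu_a(\partial_e\lambda_a)^2+\tfrac12\nu_a\,\partial_e\lambda_a\,\partial_e\nu_a .
$$
Differentiate $\mathcal C_P(\eta,\theta)=\mathcal C_{P'}(\eta,\Psi(\eta,\theta))$ in $g_e$ at $\mathbf g=\mathbf 0$. By (5), the terms involving derivatives of $\Psi$ have poles of order at most two. Comparing the higher poles gives, on an open subset of the slice,
$$
(\partial_e\lambda_a)^2=(\partial_e\lambda'_{\pi a})^2,
\qquad
\partial_e\lambda_a\,\partial_e\nu_a=\partial_e\lambda'_{\pi a}\,\partial_e\nu'_{\pi a}. \tag{6}
$$
The first identity involves only $(\mathbf b,\boldsymbol\gamma)$, so it extends to all of $\mathcal N$.

*Part 3: The parent sets agree.* Let $\mathbf b$ be supported on one edge $e=(i\to j)$, and put $\gamma_l=0$ for $l\notin P$. A $2\times2$ eigenvalue calculation gives $\partial_e\lambda_a=2\kappa_ab_e+O(b_e^2)$, where
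$$
\kappa_a=
\begin{cases}
\gamma_j^2/(\gamma_j-\gamma_i),&a=j,\\
\gamma_i\gamma_j/(\gamma_i-\gamma_j),&a=i,\\
0,&\text{otherwise.}
\end{cases}
$$
By (6), $\kappa_a^2=(\kappa'_{\pi a})^2$ as rational functions of $\boldsymbol\gamma$, with $\gamma'_{\pi l}=\gamma_l$.

As $\gamma_a\to\infty$, the function $\kappa_a$ is unbounded exactly when $e$ enters $a$. Likewise, $\kappa'_{\pi a}$ is unbounded exactly when $e$ enters $\pi a$. So $a$ and $\pi a$ have the same incoming edges. There is only one source, so $\pi a=a$. Hence $P'=P$ and $\boldsymbol\gamma'=\boldsymbol\gamma$ on the slice.

*Part 4: The signs agree.* We have $\partial_ec_a=\sum_l\omega^e_{al}c_l$, where $\omega^e_{al}=\mathbf v_l^\top\partial_e(\boldsymbol\Sigma\mathbf v_a)$. Differentiating the eigenvector equation gives
$$
\omega^e_{al}=\frac{\lambda_a\,\mathbf v_l^\top(\partial_e\boldsymbol\Sigma)\mathbf v_a}{\lambda_a-\lambda_l},\qquad l\ne a .
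$$
The $c_a$ vary freely in the second identity of (6). It follows that $\partial_e\lambda_a\,\omega^e_{al}\,(1-\varsigma_a\varsigma_l)\equiv0$ on $\mathcal N$.

Choose a spanning tree directed away from the source. Call $a,l\in P$ neighbors if the tree path between them meets $P$ only at its ends. This relation connects $P$.

For two neighbors, an edge $e$ of the path enters one of the ends, say $a$. Then $\partial_e\lambda_a\not\equiv0$ by Part 3. Put small positive weights on the other edges of the path, and zero weights everywhere else. At this point $\boldsymbol\Sigma$ is diagonal and $\partial_e\Sigma_{al}>0$, so $\omega^e_{al}\not\equiv0$. Therefore $\varsigma_a=\varsigma_l$.

All the signs are thus equal, and our chosen point lies on $Z_+$ or $Z_-$. By local uniqueness, that variety is locally the graph of $\Psi$. By irreducibility, it equals $Z$. ∎

### C.3 Real Parameters

Call a real $\theta$ *regular* if the $2d$ derivatives of $\Phi_P$ in $\theta$ are linearly independent functions of $t$. At a regular point, the values of $\Phi_P$ at suitable $t_1,\dots,t_{2d}$ are local coordinates for $\theta$. In particular, $L_P$ is locally injective there.

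**Lemma 9.** *Fix any real $\eta$ with $\mathbf g>0$.*

1. *Almost every $\theta$ with $\boldsymbol\gamma>0$ is regular.*
2. *If $\boldsymbol\gamma\ge0$ has a zero entry, then $t^d\Phi_P(t)$ tends to $0$ or $\infty$ as $t\to\infty$.*

**Proof.** For the first claim, analyticity reduces the problem to finding one regular point. We use induction on $d$. Choose $\theta_-$ regular for the first $d-1$ nodes of $P$, a vacuous condition when $d=1$. Put $(\beta_d,\gamma_d)=(\epsilon,\epsilon^2)$.

Suppose regularity fails along a sequence $\epsilon\to0$. Then there are unit vectors $(\boldsymbol\alpha,\alpha_1,\alpha_2)$, which we may assume converge, such that
$$
\boldsymbol\alpha^\top\nabla_{\theta_-}\Phi_P+\alpha_1\epsilon\,\partial_{\beta_d}\Phi_P+\alpha_2\epsilon^2\partial_{\gamma_d}\Phi_P\equiv0 .
$$
Taking the limit at fixed $t$ shows that $\boldsymbol\alpha\to\mathbf 0$.

Now put $t=\tau/\epsilon$, multiply by $t^{d-1}$, and substitute $z_j=tx_j$ for $j<d$ in (3). The first term is $O(\|\boldsymbol\alpha\|)$. Dominated convergence gives, for all $\tau>0$,
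$$
\int_0^\infty f_P(\mathbf 0,y)\,h(\tau y)\,dy=0,
\qquad h(z)=\big(\alpha_1z\sin z+\tfrac12\alpha_2z^2\cos z\big)e^{-z^2/2},
$$
with the limiting values of $\alpha_1$ and $\alpha_2$.

The function $f_P(\mathbf 0,\cdot)$ is positive, bounded, and integrable. Integrating against $\tau^{\zeta-1}$ shows that the Mellin transform of $h$ vanishes for $0<\zeta<1$. Hence $h=0$ and $\alpha_1=\alpha_2=0$, a contradiction.

For the second claim, suppose first that $\beta_j=0$ whenever $\gamma_j=0$. Then (4) applies to a smaller set of nodes, and the limit is $\infty$.

Otherwise some weight $w_j$ is a nonzero constant. Extend $\mathbf w$ by zeros and put $V=\|(\mathbf I-\mathbf W)^{-1}\mathbf w\|^2$, so that $\Phi_P(t)=\mathrm E\,e^{-t^2V/2}$. By Cauchy–Schwarz, $V\ge w_j^2/R^2$, where $R$ is the norm of row $j$ of $\mathbf I-\mathbf W$. Therefore $\Phi_P(t)\le Ct^{-2d}\,\mathrm E[R^{2d}]$, and the limit is $0$. ∎

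We use the following facts from Bochnak et al. (1998, Chapters 2 and 8).

- Semialgebraic maps do not raise dimension, and they preserve it when their fibers are finite.
- A semialgebraic relation with finite fibers is, away from a lower-dimensional subset of its base, a finite union of graphs of analytic semialgebraic maps on connected open sets.
- The Zariski closure of such a graph is irreducible and has the same dimension.

**Lemma 10.** *Let $d\ge2$. Let $\mathcal A$ be the set of $z\in\Omega_P$ such that $L_P(z)=L_{P'}(z')$ for some $z'\in\Omega_{P'}$ at which $L_{P'}$ is not locally injective. Then $\mathcal A$ has $(D-1)$-dimensional Hausdorff measure zero.*

**Proof.**

*Part 1: Local injectivity of the moments.* Consider $\mathcal Z$ for the pair $(P,P)$, and identify $Z_+$ with $\mathbb C^D$. The map $M_P$ is locally injective at any point of $Z_+$ that lies on no other component of $\mathcal Z$.

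Let $Z\ne Z_+$ be a component. Suppose $Z\cap Z_+$ has an irreducible component $\{F=0\}$ of dimension at least $D-1$, where we allow $F=0$. Then $\dim Z\ge D$.

The connected group of scalings $(\boldsymbol\beta,\boldsymbol\gamma)\mapsto(c\boldsymbol\beta,c^2\boldsymbol\gamma)$, with $c\in\mathbb C\setminus\{0\}$, acts on both copies of $\theta$ and preserves all these components. So $F$ is weighted homogeneous in $\theta$.

Suppose $F$ is zero or has positive degree in $\theta$. Fix $\mathbf b>0$ and $\mathbf g=\mathbf 0$. Then $F$ vanishes on a set of $\theta$ of dimension at least $2d-1$. By Lemma 7, this set contains an isolated $\theta$. Lemma 8 gives $Z=Z_-$. But $Z_-\cap Z_+=\{\boldsymbol\beta=\mathbf 0\}$ has codimension $d\ge2$, a contradiction.

Hence $F$ is a nonzero polynomial in $\eta$ alone. Multiply together all such polynomials for $P$ and $P'$, and their complex conjugates, to obtain a nonzero real polynomial $F_0(\eta)$. Where $F_0\ne0$, the maps $M_P$ and $M_{P'}$ are locally injective outside real algebraic sets $\mathcal B$ and $\mathcal B'$ of dimension at most $D-2$.

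*Part 2: Points with $F_0\ne0$.* Distributions determine moments, so this part of $\mathcal A$ lies in $M_P^{-1}(M_{P'}(\mathcal B'))$. Away from $\mathcal B$, the real fibers of $M_P$ are discrete and semialgebraic, hence finite. This part of $\mathcal A$ is therefore contained in a semialgebraic set of dimension at most $D-2$.

*Part 3: Points with $F_0=0$.* Fix $\eta$. Near a regular $\theta$, choose $t_1,\dots,t_{2d}$ that give local coordinates. Every non-regular $\theta'$ is a critical point of $\theta'\mapsto(\Phi_{P'}(t_l))_l$. By Sard's theorem and Lemma 9(1), the set of $\theta$ whose distribution matches that of a non-regular $\theta'$ is null.

The union of these sets over $\eta$ is $\sigma$-compact, being the projection of a relatively closed set. The real zero set of $F_0$ is a finite union of manifolds of dimension below $2|E|$. Fubini's theorem completes the proof. ∎

### C.4 Proof of Proposition 6

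Suppose the proposition fails on a non-null set. We construct a nontrivial variety to which Lemma 8 applies.

**Part 1: A nontrivial branch.** Both moment maps have generic rank $D$. Outside a lower-dimensional set of $z=(\eta,\theta)$, the real solutions $\theta'$ of the moment equations therefore have full-rank Jacobian and are finite in number. Away from a further such set, the nontrivial solutions in $\Omega_{P'}$ form finitely many analytic semialgebraic graphs $\theta'=\Psi(z)$ over connected open sets.

On one of these graphs, the distributions agree on a non-null set of $z$. By analyticity, they agree on its whole domain $\mathcal U$. Let $Z\subseteq\mathcal Z$ be the complex Zariski closure of this graph. It is irreducible, has dimension $D$, and is neither $Z_+$ nor $Z_-$.

Fix a real point $o$ with $\mathbf b=\mathbf g=\mathbf 0$ and distinct positive $\gamma_a$. Every $\theta'$ matching its moments has distinct eigenvalues and is therefore isolated. By Lemma 8, it suffices to find a point of $Z$ over $o$.

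**Part 2: One parent.** Let $d=1$ and $P'=\{j\}$. Then
$$
\beta'^2+\gamma'=\frac{\mu_1}{\mathrm E[x_j^2]},
\qquad
2\beta'^4=3(\beta'^2+\gamma')^2-\frac{\mu_2}{\mathrm E[x_j^4]} .
$$
These equations bound $\theta'$ near $o$, even for complex parameters. The projection of $Z$ is dense in $\mathbb C^D$, so taking a limit gives a point of $Z$ over $o$.

**Part 3: Several parents.** Let $d\ge2$. By Lemma 10, the cone over $\mathcal A$ with vertex $o$ is Lebesgue null. We can therefore choose $z_0\in\mathcal U$ such that the segment $z(\tau)=(1-\tau)z_0+\tau o$ avoids $\mathcal A$ for $0\le\tau<1$. This part of the segment lies in $\Omega_P$.

The arc $(\tau,\Psi(z(\tau)))$, defined near $\tau=0$, lies on an irreducible real algebraic curve. Every point $(\tau,\theta')$ of that curve satisfies $(z(\tau),\theta')\in Z$. The real points of its smooth projective model form finitely many circles, on which $\tau$ and $\theta'$ are meromorphic.

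Follow the circle containing our arc in the direction of increasing $\tau$. Continue as long as $\tau$ is increasing, $\tau<1$, $\theta'$ is finite, and $\boldsymbol\gamma'>0$. The two distributions remain equal by analytic continuation. The process must stop, because $\tau$ cannot increase around a whole circle. Let $\tau_*\le1$ be its final value.

Along the way,
$$
\mu_1=\boldsymbol\beta'^\top\bar{\boldsymbol\Sigma}\boldsymbol\beta'+\sum_j\gamma'_j\bar\Sigma_{jj},
\qquad\bar{\boldsymbol\Sigma}=\operatorname{Cov}(\mathbf x_{P'}),
$$
and $\bar{\boldsymbol\Sigma}$ is uniformly positive definite on the closed segment. Thus $\theta'$ stays bounded and has a finite endpoint $\theta'_*$. By continuity, the distributions agree there too.

Suppose $\tau_*<1$. By (4) and Lemma 9(2), we have $\boldsymbol\gamma'_*>0$. The distributions therefore agree on both sides of the endpoint. Since $z(\tau_*)\notin\mathcal A$, the map $L_{P'}$ is locally injective there.

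If $\tau$ had a local maximum at the endpoint, infinitely many pairs of distinct nearby points on the circle would have equal $\tau$. By local injectivity, they would also have equal $\theta'$. This is impossible, because the smooth model maps injectively to the curve outside a finite set. So $\tau$ continues to increase, contradicting the definition of $\tau_*$.

Hence $\tau_*=1$ and $(o,\theta'_*)\in Z$. Lemma 8 now gives the required contradiction. ∎

## Appendix D. Proof of Theorem 4

Let $V_k=\operatorname{Var}(x_k\mid\mathbf W)$. The observations from one cluster have characteristic function $\mathrm E\exp(-\frac12\sum_kt_k^2V_k)$, so they determine the joint law of $(V_1,\dots,V_p)$. By Theorem 2, we know the sources, the noise variances, and a topological ordering. Index the nodes in that order.

Fix a non-source $j$, a node $k>j$, and a constant $K>\max_l\sigma_l^2$. Define
$$
\mathcal E_t=\{V_j>t,\ \ V_l<K\text{ for all }l<k\text{ with }l\ne j\}.
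$$
This event has positive probability. It contains a neighborhood of any weight configuration with one sufficiently large weight entering $j$ and all other weights zero. It is also independent of the weights entering $k$.

On $\mathcal E_t$, the triangle inequality in conditional $L^2$ gives
$$
\Big|\sqrt{V_k/V_j}-|w_{jk}|\Big|\le t^{-1/2}\Big(\sigma_k+\sqrt K\sum_{l\ne j}|w_{lk}|\Big).
$$
As $t\to\infty$, the conditional law of $\sqrt{V_k/V_j}$ therefore converges to the law of $|w_{jk}|$. Its second and fourth moments determine $|\beta_{jk}|$ and $\gamma_{jk}$. Subtracting the number of non-source parents from $d_k$ gives the number of source parents. ∎

## Appendix E. Proof of Theorem 5

Let $\|\cdot\|_*$ be the Hilbert norm whose square appears in (2). For a fixed graph, the map $\vartheta\mapsto\boldsymbol\phi=(\phi_1,\dots,\phi_p)$ is continuously differentiable in this norm, because its derivatives of each order are locally bounded by polynomials in $t$.

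Its differential is injective at almost every $\vartheta_0$. To see this, take a nonzero tangent vector. Let $k$ be the first node, in topological order, whose parameters it moves. If it leaves $\phi_k$ unchanged to first order, then
$$
-\tfrac12t^2\,\dot{(\sigma_k^2)}\,\Phi(t)+\dot\theta^\top\nabla_\theta\Phi(t)\equiv0 .
$$
By (4) and the bound following it, the coefficient of $t^2\Phi$ must vanish. Lemma 9(1) then gives $\dot\theta=0$ almost everywhere, a contradiction.

Let $[\vartheta_0]$ be the finite set of sign changes of $\vartheta_0$. Theorem 3, injectivity of the differential, and compactness of $\mathcal F$ give
$$
\operatorname{dist}(\vartheta,[\vartheta_0])\le C\|\boldsymbol\phi(\vartheta)-\boldsymbol\phi(\vartheta_0)\|_*
\qquad\text{for all }\vartheta\in\mathcal F .
$$
Since $\hat\vartheta$ minimizes (2), it follows that
$$
\operatorname{dist}(\hat\vartheta,[\vartheta_0])\le2C\|\hat{\boldsymbol\phi}-\boldsymbol\phi(\vartheta_0)\|_* .
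$$
Each $\hat\phi_k$ is an average of $m$ independent bounded elements of a Hilbert space, so the right side has expectation $O(m^{-1/2})$. By the bounded differences inequality, applied separately to each $k$, it exceeds any fixed positive threshold with exponentially small probability. Models in $\mathcal F$ with different graphs are at distance at least $1/M$, which proves the graph recovery bound. ∎

## References

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Friedland, S. (1975). On inverse multiplicative eigenvalue problems for matrices. *Linear Algebra and its Applications*, 12, 127–137.

Liu, W. and Chen, F. (2026). Causal discovery from batched marginal tables. arXiv:2612.47709.

Ni, Y. (2026). Causal discovery beyond conditional independence. arXiv:2610.23543.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101, 219–228.

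Reisach, A., Seiler, C., and Weichwald, S. (2021). Beware of the simulated DAG! Causal discovery benchmarks may be easy to game. *NeurIPS*.

Schur, F., Pfister, N., Ding, P., Mukherjee, S., and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: Is causal inference possible? arXiv:2601.15254.

Shimizu, S., Hoyer, P., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2003–2030.

Sturma, N., Squires, C., Drton, M., and Uhler, C. (2023). Unpaired multi-domain causal representation learning. arXiv:2302.00993.

Thompson, R., Wand, M. P., and Baladandayuthapani, V. (2026). Structure learning on clustered data. arXiv:2607.08238.

Vladimirova, M., Verbeek, J., Mesejo, P., and Arbel, J. (2019). Understanding priors in Bayesian neural networks at the unit level. *ICML*.

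Xia, X., Chen, L., Hu, Y., and Li, C. (2026). Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515.
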